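\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\re}{\mathbb{R}}
\newcommand{\lm}{\underline{m}}
\newcommand{\um}{\overline{m}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Sharp Iteration Complexity of the Fixed-Step\\
Heavy Ball Method for Convex Quadratic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many steps the heavy ball method with constant
step length and constant momentum needs to reduce the Euclidean distance to the
minimizer of a convex quadratic function by a factor $\epsilon$. Given
eigenvalue bounds with ratio $\kappa$, Hagedorn and Jarre proved the bound
$1+\lceil\sqrt{2\kappa}\ln\frac2\epsilon\rceil$ for the mean of the last two
iterates. Here it is lowered to
$\lceil\frac12\sqrt\kappa\,(\ln\frac2\epsilon+\frac12\ln\ln\frac e\epsilon)\rceil$.
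The parameters differ from Polyak's and replace the factor $k$ in the classical
error bound after $k$ steps by $\sqrt k$. A lower bound over all constant
parameters shows that $\sqrt k$ and its leading constant are best possible.
For every $\kappa\ge25$ and sufficiently small $\epsilon$ this gives the
optimal number of steps to within one, with or without taking the mean.
Finally, for suitable constant parameters an explicit convex combination of
all iterates attains the Chebyshev bound exactly.
\end{abstract}

\noindent
{\bf Key words:} Heavy ball method, quadratic minimization, iteration
complexity, lower bound, Chebyshev polynomials

\section{Introduction}

Let $f:\re^n\to\re$ be a quadratic function whose Hessian $H$ has all its
eigenvalues in a known interval $[\lm,\um]$ with $0<\lm<\um$, and let $x^*$ be
its minimizer. Given $x^0\in\re^n$ and $x^{-1}:=x^0$, Polyak's heavy ball
method \cite{polyak} computes
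$$
x^{k+1}=x^k-\alpha\nabla f(x^k)+\beta(x^k-x^{k-1}),\qquad k\ge0.
\leqno(HBM)
$$
The step length $\alpha>0$ and the momentum $\beta\in[0,1)$ are the same in all
steps. Set $\kappa:=\um/\lm$ and $\bar x^k:=\frac12(x^{k-1}+x^k)$.

Hagedorn and Jarre \cite[Theorem 1]{hj} choose $\alpha=2/\um$ and
$\beta=(1-\sqrt{2/\kappa})^2$. For $\kappa\ge28$ and $\epsilon\le1/\kappa$ they
show that $\|\bar x^k-x^*\|_2\le\epsilon\|x^0-x^*\|_2$ holds for
\begin{equation}\label{hjbound}
k=1+\big\lceil\sqrt{2\kappa}\,\ln\tfrac2\epsilon\big\rceil .
\end{equation}
This number has the optimal order. The question studied below is how small it
can be made by any choice of $\alpha$ and $\beta$. It turns out that minimizing
the spectral radius of the iteration does not give the answer.

\subsection{Main Results}

Let $E_k=E_k(\alpha,\beta)$ be the supremum of
$\|x^k-x^*\|_2/\|x^0-x^*\|_2$ over all $f$ as above and all $x^0\ne x^*$. Let
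$\bar E_k$ be the corresponding quantity for $\bar x^k$. The results use the
following constants, which depend only on $\kappa$:
$$
q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
b:=\ln\frac1q\ \ge\ \frac2{\sqrt\kappa},\qquad
c:=1-q^2,\qquad \bar c:=\sinh b\,\cosh b .
$$

\begin{theorem}\label{thm1}
Let $\kappa>1$ and $k\ge1$.
\begin{itemize}
\item[(a)] If $\alpha,\beta$ are defined by
$$
\frac{1-\beta}{1+\beta}=\frac{2k\bar c}{1+2k\bar c}\,\tanh b,\qquad
\alpha=\frac{2(1+\beta)}{\lm+\um},
$$
then $\bar E_k\le\sqrt{e\,(k\bar c+\frac12)}\ q^k$.
\item[(b)] If $\alpha,\beta$ are defined by
$$
\beta=q^2\,\frac{1+kc}{1+(k-1)c},\qquad
\alpha=\frac{1-\beta}{\sqrt{\lm\,\um}},
$$
then $E_k\le\sqrt{e\,(kc+1)}\ q^k$.
\end{itemize}
In particular, for $\kappa\ge25$, any $\epsilon\in(0,1)$, and
\begin{equation}\label{count}
k=\Big\lceil\tfrac12\sqrt\kappa\,
\Big(\ln\tfrac2\epsilon+\tfrac12\ln\ln\tfrac e\epsilon\Big)\Big\rceil,
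\end{equation}
the parameters in (a) yield $\|\bar x^k-x^*\|_2\le\epsilon\|x^0-x^*\|_2$.
With $\frac3\epsilon$ in place of $\frac2\epsilon$, the parameters in (b) yield
the same accuracy for $x^k$ itself.
\end{theorem}

The parameters depend on the target accuracy but stay constant during the run.
The number \eqref{count} is smaller than \eqref{hjbound} wherever the latter
applies, by a factor tending to $2\sqrt2$ as $\epsilon\to0$. In \cite{hj} the
step length is deliberately kept at most $2/\um$. This can be arranged here by
using (a) with $2\um$ in place of $\um$, and the factor then tends to $2$.

The next theorem shows that the bounds in (a) and (b) are asymptotically exact.

\begin{theorem}\label{thm2}
Let $\kappa\ge25$. For all $k\ge2$, all $\alpha>0$, and all $\beta\in[0,1)$,
\begin{equation}\label{lower}
\bar E_k\ge\Big(\frac1{\sqrt{e(k-1)\bar c}}+\frac4{kb}\Big)^{-1}q^k,\qquad
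E_k\ge\Big(\frac1{\sqrt{ekc}}+\frac4{kb}\Big)^{-1}q^k .
\end{equation}
Moreover, let $\ell:=\ln\frac1\epsilon\ge1$, and let $N$ be the least $k$ such
that $\bar E_k(\alpha,\beta)\le\epsilon$ for some $\alpha,\beta$. Then
\begin{equation}\label{exact}
\Big\lceil\frac{t_0-10/\sqrt\ell}{b}\Big\rceil\le N\le
\Big\lceil\frac{t_0+2/\sqrt\ell}{b}\Big\rceil,\qquad
t_0:=\ell+\tfrac12\ln\ell+\tfrac12\ln\frac{e\bar c}{b}.
\end{equation}
The same holds for $E_k$ when $\bar c$ is replaced by $c$.
\end{theorem}

The two sides of \eqref{exact} differ by less than $1+6\sqrt{\kappa/\ell}$, and
hence by at most one step when $\ell\ge36\kappa$.

Thus no tuning removes the term $\frac12\ln\ln\frac e\epsilon$ from
\eqref{count}. A longer average does remove it. Theorem~\ref{thm3} in
Section~\ref{sec.aver} gives parameters independent of $\epsilon$ for which a
convex combination of the iterates reaches any accuracy $\epsilon\le\frac14$
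within
$$
\big\lceil\tfrac12\sqrt\kappa\,\ln\tfrac2\epsilon\big\rceil
$$
steps. Its worst-case error is exactly that of the Chebyshev method.

\subsection{Related work}

The best asymptotic rate of $(HBM)$ is $q$. It is attained for Polyak's
parameters $\beta=q^2$ and $\alpha=4/(\sqrt{\lm}+\sqrt{\um})^2$, see
\cite{polyak}. The leading term $\ell/b$ in \eqref{exact} is therefore
classical. With these parameters $E_k=(1+k(1+q))q^k$, which has an initial peak
of order $\sqrt\kappa$. Such peaks are studied in \cite{dkp,msj}, and their
reduction by averaging in \cite{dm}.

The closest earlier bound goes back to the work on the second order Richardson
method \cite{gv}. If Polyak's parameters are used and the first step length is
shortened to $2/(\lm+\um)$, the worst-case error is
\begin{equation}\label{gvbound}
(1+k\tanh b)\,q^k,
\end{equation}
see also \cite[Appendix B.2]{gsdtp}. This appears to be the best bound known so
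far for the heavy ball method. It corresponds to $(\ell+\ln\ell+O(1))/b$ steps.
The Chebyshev method \cite{gv}, whose coefficients change in every step, has
error $1/\cosh(kb)$ and needs $(\ell+O(1))/b$ steps. Theorems~\ref{thm1} and
\ref{thm2} place the optimum for $(HBM)$ halfway between these two counts, up
to $O(1)/b$. For $\kappa=10^4$ and $\epsilon=10^{-8}$ the error bounds give the
following numbers of steps.
\begin{center}
\begin{tabular}{llr}
bound & output & steps\\ \hline
\eqref{hjbound} & $\bar x^k$ & 2705\\
Polyak's parameters & $x^k$ & 1315\\
\eqref{gvbound}, modified first step & $x^k$ & 1077\\
Theorem \ref{thm1}(b) & $x^k$ & 1040\\
Theorem \ref{thm1}(a) & $\bar x^k$ & 1023\\
Theorem \ref{thm3} (Chebyshev bound) & convex combination & 956
\end{tabular}
\end{center}

Several ingredients of the analysis have precedents. Expressing the iterates by
Chebyshev polynomials is standard \cite{gv,gsdtp}. Wang, Lin, and Abernethy
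\cite{wla} bound the amplitude of the oscillation when all characteristic roots
are non-real. They obtain estimates $C_0\beta^{k/2}$ in which $C_0$ is at least
of order $\sqrt\kappa$. Section~\ref{sec.par} uses the same idea with the exact
amplitude for the start $x^{-1}=x^0$. For a single harmonic oscillator, it is
observed in \cite{lpj} that damping slightly below the critical value reaches a
given threshold sooner than critical damping. The coefficients \eqref{dolph} in
Section~\ref{sec.aver} are the antenna weights of Dolph \cite{dolph}, whose
binomial form is due to van der Maas \cite{maas}.

The restriction to quadratic functions is essential, since $(HBM)$ does not
accelerate on the class of all smooth strongly convex functions \cite{gtd}.
Sharp rates for that class were obtained recently in \cite{hernanz,pt}.

\section{Analysis of $(HBM)$}

The proofs are arranged as follows.
\begin{enumerate}
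\item Section~\ref{sec.amp} writes the errors as damped oscillations.
\item Section~\ref{sec.par} balances their amplitude against their decay and
proves Theorem~\ref{thm1}.
\item Sections~\ref{sec.red}--\ref{sec.small} prove \eqref{lower}, first for
extreme step lengths, then for $\beta>q^2$, and then for $\beta\le q^2$.
\item Section~\ref{sec.count} converts the error bounds into \eqref{exact}.
\item Section~\ref{sec.aver} treats convex combinations of all iterates.
\end{enumerate}

Since $\nabla f(x)=H(x-x^*)$, there are polynomials $p_k,\bar p_k$ of degree
$k$ with
$$
x^k-x^*=p_k(\alpha H)(x^0-x^*),\qquad
\bar x^k-x^*=\bar p_k(\alpha H)(x^0-x^*).
$$
Both $y_j=p_j(u)$ and $y_j=\bar p_j(u)$ satisfy
\begin{equation}\label{rec}
y_0=1,\qquad y_1=1-\nu u,\qquad
y_{j+1}=(1+\beta-u)y_j-\beta y_{j-1}\quad(j\ge1),
\end{equation}
with $\nu=1$ and $\nu=\frac12$, respectively. Diagonalizing $H$ gives
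$$
E_k=\max_{u\in J}|p_k(u)|,\qquad \bar E_k=\max_{u\in J}|\bar p_k(u)|,
$$
where $J:=[u_1,u_2]$, $u_1:=\alpha\lm$, and $u_2:=\kappa u_1$.

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind,
with $U_{-1}:=0$. The only result quoted without proof is Chebyshev's minimax
theorem (see, e.g., \cite{gv}): every real polynomial $P$ of degree at most $k$
with $P(0)=1$ satisfies
\begin{equation}\label{cheb}
\max_{\lambda\in[\lm,\um]}|P(\lambda)|\ \ge\ \frac1{\cosh(kb)},
\end{equation}
with equality exactly for $P(\lambda)=T_k(\xi)/\cosh(kb)$, where
$\xi:=(\um+\lm-2\lambda)/(\um-\lm)$.

Throughout, $t:=kb$, so that $q^k=e^{-t}$. The definition of $q$ gives
$$
\frac{1+q}{1-q}=\sqrt\kappa,\qquad \cosh b=\frac{\kappa+1}{\kappa-1},\qquad
\tanh b=\frac{1-q^2}{1+q^2}=\frac{2\sqrt\kappa}{\kappa+1}.
$$
For $\kappa\ge25$ one has $q\ge\frac23$ and
\begin{equation}\label{num}
b<0.41,\quad \cosh b\le\tfrac{13}{12},\quad 1-q\ge\tfrac\pi4\,b,\quad
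b\le\bar c\le\tfrac98\,b,\quad b\le c\le2b .
\end{equation}
Indeed, $(1-q)/b$, $\bar c/b$, and $c/b$ are monotone in $b$, so it suffices to
check $b\to0$ and $b=\ln\frac32$.

\subsection{The error as a damped oscillation}\label{sec.amp}

For $\beta>0$ write $\rho:=\sqrt\beta=e^{-a}$, so that
$\tanh a=\frac{1-\beta}{1+\beta}$, and let
$$
\sigma=\sigma(u):=\frac{1+\beta-u}{2\rho}
=\Big(1-\frac u{1+\beta}\Big)\cosh a .
$$
By \eqref{rec} the numbers $\rho^{-j}y_j$ obey the Chebyshev recursion in
$\sigma$. Comparing the values for $j=0,1$ shows that
\begin{align}
p_k(u)&=\rho^k\big(U_k(\sigma)-\rho\,U_{k-1}(\sigma)\big),\label{pk}\\
\bar p_k(u)&=\rho^k\big(T_k(\sigma)+\sinh a\ U_{k-1}(\sigma)\big).\label{pbk}
\end{align}
The condition $|\sigma|<1$ means $u\in\Omega:=((1-\rho)^2,(1+\rho)^2)$. For such
$u$ let $\sigma=\cos\theta$ with $\theta\in(0,\pi)$. Then
$u=u(\theta)=|e^{\ii\theta}-\rho|^2$ increases with $\theta$. Let
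$\psi(\theta)\in(0,\pi)$ be the argument of $e^{\ii\theta}-\rho$. Using
$T_k(\cos\theta)=\cos k\theta$ and
$U_{k-1}(\cos\theta)=\sin k\theta/\sin\theta$, one obtains
\begin{equation}\label{osc}
p_k(u)=\rho^k\,\frac{\sin(k\theta+\psi(\theta))}{\sin\psi(\theta)},\qquad
\bar p_k(u)=\rho^k\Big(\cos k\theta+\frac{\sinh a}{\sin\theta}\,
\sin k\theta\Big).
\end{equation}
Here $\sin^2\psi(\theta)=\Phi(u)$, where
$$
\Phi(u):=\frac{1-\sigma(u)^2}{u}
=\frac1{4\beta}\Big(2+2\beta-u-\frac{(1-\beta)^2}{u}\Big)
$$
is concave for $u>0$.

\subsection{The choice of $\alpha$ and $\beta$}\label{sec.par}

Both amplitudes in \eqref{osc} are unbounded near the ends of $\Omega$, and for
Polyak's parameters $J$ is the closure of $\Omega$. Now let $\beta>q^2$, i.e.\
$a<b$. Then $J$ can be placed inside $\Omega$ with equal amplitudes at its two
ends.

For $p_k$ take $\alpha=(1-\beta)/\sqrt{\lm\,\um}$, so that $J$ equals
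$$
J^*:=\big[(1-\beta)/\sqrt\kappa,\ (1-\beta)\sqrt\kappa\,\big].
$$
Since $\sqrt\kappa+1/\sqrt\kappa=2(1+q^2)/(1-q^2)$, the value of $\Phi$ at both
ends of $J^*$ is $\Gamma^2$, where
$$
\Gamma:=\sqrt{(1-q^2/\beta)/c}\ >0 .
$$
By concavity, $\Phi\ge\Gamma^2$ on $J^*$ and $\Phi\le\Gamma^2$ outside the
interior of $J^*$. In particular $J^*\subset\Omega$, and \eqref{osc} gives
\begin{equation}\label{up1}
E_k\le\rho^k/\Gamma .
\end{equation}

For $\bar p_k$ take $\alpha=2(1+\beta)/(\lm+\um)$, so that $J$ equals
$$
\bar J^*:=\Big[\frac{2(1+\beta)}{\kappa+1},\
\frac{2(1+\beta)\kappa}{\kappa+1}\Big]
=\Big\{u:\ |\sigma(u)|\le\frac{\cosh a}{\cosh b}\Big\}\subset\Omega .
$$
This interval is also described by $\sin\theta\ge S$, where
\begin{equation}\label{defS}
S:=\sqrt{1-\frac{\cosh^2a}{\cosh^2b}},\qquad\hbox{and}\qquad
S^2+\sinh^2a=\cosh^2a\,\tanh^2b .
\end{equation}
The Cauchy--Schwarz inequality in \eqref{osc} therefore gives
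\begin{equation}\label{up2}
\bar E_k\le\rho^k\sqrt{1+\frac{\sinh^2a}{S^2}}
=\rho^k\Big(1-\frac{\tanh^2a}{\tanh^2b}\Big)^{-1/2}.
\end{equation}

It remains to insert the values of $\beta$ from Theorem~\ref{thm1}. In part (a),
$\tanh a=(1-\delta)\tanh b$ with $\delta:=1/(1+2k\bar c)\in(0,1)$. Hence
$0<a<b$ and
$$
b-a=\int_{\tanh a}^{\tanh b}\frac{ds}{1-s^2}\le\delta\tanh b\,\cosh^2b
=\delta\bar c .
$$
As $2k\bar c\,\delta=1-\delta$ and $e^{-\delta}\le1-\delta/2$, the bound
\eqref{up2} becomes
$$
\bar E_k^2\le\frac{e^{1-\delta}}{\delta(2-\delta)}\,q^{2k}
\le\frac e{2\delta}\,q^{2k}=e\,(k\bar c+\tfrac12)\,q^{2k}.
$$
In part (b), $\beta>q^2$, and $\beta<1$ because $(1-c)(1+kc)<1+(k-1)c$.
Further, $\Gamma^2=1/(1+kc)$, and $c<1$ implies $\beta\le q^2(1+\frac1k)$. Thus
\eqref{up1} gives $E_k^2\le e\,(kc+1)\,q^{2k}$.

Finally let $\kappa\ge25$ and $X:=\ln\frac e\epsilon>1$. By \eqref{num},
$$
\bar E_k^2\le e\,(\tfrac98t+\tfrac12)\,e^{-2t}\quad\hbox{in (a)},\qquad
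E_k^2\le e\,(2t+1)\,e^{-2t}\quad\hbox{in (b)},
$$
and both right hand sides decrease for $t\ge\frac12$. For $k$ as in
\eqref{count} one has $t\ge t_1:=X-1+\ln2+\frac12\ln X$. The inequality
$\ln X\le\ln2-1+X/2$ gives $t_1\le\frac54X-\frac49$. Consequently
$$
\bar E_k^2\le e\cdot\frac{45}{32}X\cdot\frac{\epsilon^2}{4X}<\epsilon^2 .
$$
With $\frac3\epsilon$ in \eqref{count} one has
$t\ge t_2:=X-1+\ln3+\frac12\ln X$. Now $\ln X\le X-1$ gives $2t_2+1\le3.2X$, and
so $E_k^2\le3.2\,e\,\epsilon^2/9<\epsilon^2$. This proves Theorem~\ref{thm1}.
\hfill$\square$

\subsection{Lower bound for extreme step lengths}\label{sec.red}

In Sections~\ref{sec.red}--\ref{sec.small}, $\kappa\ge25$ and $k\ge2$, and
$\alpha>0$, $\beta\in[0,1)$ are arbitrary. Three estimates for the solutions of
\eqref{rec} are proved in the Appendix. They hold for $y_k=p_k(u)$ and for
$y_k=\bar p_k(u)$, where $u>0$ and $r\in(0,1)$:
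\begin{align}
u\le k^{-2}&\quad\Longrightarrow\quad y_k\ge\tfrac14,\label{e1}\\
\beta\le r^2,\ \ u\le(1-r)^2&\quad\Longrightarrow\quad
y_k\ge r^k\big(1+k(1-r)\big),\label{e2}\\
u\ge2+2\beta&\quad\Longrightarrow\quad
|y_k|\ge\min\Big\{1,\ \frac{u-2-2\beta}{2(1-\beta)}\Big\}.\label{e3}
\end{align}
Let $\mathcal E$ stand for $E_k$ or $\bar E_k$. The corresponding bound in
\eqref{lower} certainly holds if
\begin{equation}\label{goal}
\mathcal E\ \ge\ \tfrac t4\,q^k .
\end{equation}
The right hand side of \eqref{goal} is at most $\frac1{4e}$. Inequality
\eqref{goal} is true in each of the following situations.
\begin{itemize}
\item If $t\le7$, it follows from \eqref{cheb}, because
$1/\cosh t=2q^k/(1+e^{-2t})$ and $t(1+e^{-2t})\le8$.
\item If $u_1\le k^{-2}$ or $u_2\ge4$, it follows from \eqref{e1} or \eqref{e3}.
\item If $u_1\le(1-r)^2$ for $r:=\max\{\sqrt\beta,q\}$, it follows from
\eqref{e2}. Indeed, $r^k(1+k(1-r))$ increases on $[0,1]$, and
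$k(1-q)\ge t/4$ by \eqref{num}.
\end{itemize}
Since $u_2\ge25u_1$ and $b<0.41$, it may therefore be assumed in the next two
sections that
\begin{equation}\label{standing}
t>7,\qquad k>17,\qquad \tfrac1k<\sqrt{u_1}<\tfrac25,\qquad
\sqrt{u_1}>1-\max\{\sqrt\beta,q\}.
\end{equation}

\subsection{Lower bound for $\beta>q^2$}\label{sec.large}

The idea is that $J$ always contains half a period of the oscillation next to a
point where the amplitude is at least as large as in Section~\ref{sec.par}.

Let $[u_1^*,u_2^*]$ denote $J^*$ when $E_k$ is considered and $\bar J^*$ when
$\bar E_k$ is considered. In both cases $u_2^*=\kappa u_1^*$ and
$[u_1^*,u_2^*]\subset\Omega$. Define
$$
\hat u:=\begin{cases}u_2&\hbox{if } u_1\le u_1^*,\\
\min\{u_2,\max\{1,u_2^*\}\}&\hbox{if } u_1>u_1^*.\end{cases}
$$
In the first case $\hat u\le u_2^*$. In the second case
$u_2^*\le\hat u<(1+\rho)^2$. Together with $u_1>(1-\rho)^2$ this shows that
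$[u_1,\hat u]\subset J\cap\Omega$, and that one end of $[u_1,\hat u]$ is not in
$(u_1^*,u_2^*)$. Moreover $\hat u=u_2$ or $\hat u\ge1$, so by \eqref{standing}
$$
\sqrt{\hat u}-\sqrt{u_1}\ \ge\ \min\{4\sqrt{u_1},\tfrac35\}\ >\ \tfrac\pi k .
$$
The function $\sqrt{u(\theta)}=|e^{\ii\theta}-\rho|$ has Lipschitz constant at
most $1$. Hence there is a closed interval $I\subset(0,\pi)$ of length $\pi/k$
with an end point $\theta_0$ such that
\begin{equation}\label{half}
u(I)\subset J\qquad\hbox{and}\qquad u(\theta_0)\notin(u_1^*,u_2^*).
\end{equation}

\medskip\noindent
{\em The iterate $x^k$.} By \eqref{half}, $\sin\psi(\theta_0)\le\Gamma$. Also
$$
0<\psi'(\theta)=\mathrm{Re}\,\frac{1}{1-\rho e^{-\ii\theta}}\le\frac1{1-\rho}.
$$
Thus $k\theta+\psi(\theta)$ increases by at least $\pi$ on $I$, and
$|\sin(k\theta+\psi(\theta))|=1$ for some $\theta\in I$. At this point
\eqref{osc} gives $E_k\ge\rho^k/\sin\psi(\theta)$, and therefore
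\begin{equation}\label{twoterms}
\frac1{E_k}\ \le\ \rho^{-k}\,\Gamma
+\rho^{-k}\min\Big\{1,\ \frac\pi{k(1-\rho)}\Big\}.
\end{equation}
With $s:=q^2/\beta\in(0,1)$, the first term satisfies
$$
\big(q^k\rho^{-k}\Gamma\big)^2=\frac{s^k(1-s)}c
\le\frac{(1-s)e^{-k(1-s)}}c\le\frac1{ekc}.
$$
The reciprocal of the second term is $\rho^k\max\{1,k(1-\rho)/\pi\}$. This is
increasing in $\rho$, since $\rho^k(1-\rho)$ increases as long as
$k(1-\rho)\ge\pi$. It is therefore at least $q^kk(1-q)/\pi\ge tq^k/4$. Inserting
both estimates in \eqref{twoterms} proves the second bound in \eqref{lower}.

\medskip\noindent
{\em The mean $\bar x^k$.} By \eqref{half}, $\sin\theta_0\le S$. Hence
$$
\frac{\sinh a}{\sin\theta}\ \ge\ B:=\frac{\sinh a}{S+\pi/k}\qquad
\hbox{for all }\theta\in I .
$$
Since $k\theta$ runs through an interval of length $\pi$, there is
$\theta\in I$ with $(\cos k\theta,\sin k\theta)=\pm(1,B)/\sqrt{1+B^2}$. At this
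point \eqref{osc} and \eqref{defS} give
\begin{equation}\label{meanlow}
\bar E_k\ \ge\ \rho^k\sqrt{1+B^2}\ \ge\ \rho^k\,\frac{\cosh a\,\tanh b}{S+\pi/k}.
\end{equation}
Let $\eta:=b-a>0$. The derivative of $\ln\cosh$ is at most $\tanh b$ on $[a,b]$,
so $\cosh a/\cosh b\ge e^{-\eta\tanh b}$. This implies $S^2\le2\eta\tanh b$ and
$\cosh a\,\tanh b\ge e^{-\eta}\sinh b$. Using also
$2\eta e^{-2(k-1)\eta}\le1/(e(k-1))$, it follows that
$$
\frac{q^k}{\bar E_k}\ \le\
e^{-(k-1)\eta}\,\frac{\sqrt{2\eta\tanh b}+\pi/k}{\sinh b}
\ \le\ \frac1{\sqrt{e(k-1)\bar c}}+\frac\pi{kb}.
$$
This proves the first bound in \eqref{lower}.

\subsection{Lower bound for $\beta\le q^2$}\label{sec.small}

Here the stronger inequality \eqref{goal} is shown. By \eqref{standing},
$u_1>(1-q)^2$, and thus $u_2>(1+q)^2$.

\medskip\noindent
{\em The iterate $x^k$.} Since $u_2-1-\beta\ge2q\ge2\sqrt\beta$, the
characteristic roots of \eqref{rec} at $u=u_2$ are $-r_1,-r_2$ with
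$r_1,r_2\ge0$ and $r_1+r_2\ge2q$. Let $h_j:=\sum_{l=0}^jr_1^lr_2^{j-l}$ and
$h_{-1}:=0$. Then $(-1)^jp_j(u_2)=h_j+\beta h_{j-1}$, because both sides obey
the same recursion and agree for $j=0,1$. By Jensen's inequality,
$$
E_k\ge h_k=(k+1)\int_0^1\big(sr_1+(1-s)r_2\big)^k\,ds\ge(k+1)q^k\ge\tfrac t4q^k .
$$

\medskip\noindent
{\em The mean $\bar x^k$ for $\beta\le q^3$.} As $q\ge\frac23$,
$$
\frac{u_2-2-2\beta}{2(1-\beta)}=1-\frac{4-u_2}{2(1-\beta)}
\ge1-\frac{4-(1+q)^2}{2(1-q^3)}=1-\frac{3+q}{2(1+q+q^2)}\ge\frac5{38}.
$$
Hence \eqref{e3} applies and gives $\bar E_k\ge\frac5{38}>\frac1{4e}$.

\medskip\noindent
{\em The mean $\bar x^k$ for $q^3<\beta\le q^2$.} The mean cancels a
characteristic root at $-1$, so $|\bar p_k(u_2)|$ may be small and a different
test point is needed. Let $\eta:=a-b\in[0,b/2)$. By \eqref{num},
$\sinh\frac{3\eta}2\le\frac34\sinh b\le\tanh b$, and therefore
$$
\cosh2\eta=\cosh\eta+2\sinh\tfrac{3\eta}2\,\sinh\tfrac\eta2
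\le\cosh\eta+\tanh b\,\sinh\eta=\frac{\cosh a}{\cosh b}.
$$
If $u_1\le2(1+\beta)/(\kappa+1)$, then $\sigma(u_1)\ge\cosh2\eta$. Otherwise
$\sigma(u_2)\le-\cosh2\eta$, while $\sigma(u_1)>0$ by \eqref{standing}, so that
$\sigma(u)=-\cosh2\eta$ for some $u\in J$. Now apply \eqref{pbk}. In the first
case use that $T_k$ and $U_{k-1}$ are positive and increasing on $[1,\infty)$,
and in the second case use their parities. Either way,
$$
\bar E_k\ \ge\ \rho^k\Big(\frac{\sinh a}{\sinh2\eta}\,\sinh2\omega
-\cosh2\omega\Big),\qquad \omega:=k\eta\le\tfrac t2,
$$
where quotients are read as limits if $\eta=0$. From $a\ge2\eta$ one gets
$\sinh a/\sinh2\eta\ge a/(2\eta)=(t+\omega)/(2\omega)$. Furthermore
$\cosh2\omega=\sinh2\omega+e^{-2\omega}$ and
$\sinh2\omega\ge2\omega\cosh\omega$. Since $t-\omega\ge t/2>2$, this yields
$$
\frac{\bar E_k}{q^k}\ge
e^{-\omega}\Big((t-\omega)\frac{\sinh2\omega}{2\omega}-e^{-2\omega}\Big)
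\ge\frac{t-\omega}2\,(1+e^{-2\omega})-e^{-3\omega}
\ge\frac{t-\omega}2\ge\frac t4 .
$$
All cases are now covered, and \eqref{lower} is proved.

\subsection{On the optimal number of steps}\label{sec.count}

Let $g:=\bar c/b$ for the mean and $g:=c/b$ for the last iterate. Then
$1\le g\le2$ by \eqref{num}, and $t_0=\ell+\frac12\ln(eg\ell)$.

By Theorem~\ref{thm1}, suitable parameters give
$\mathcal E^2\le eg(1+t)e^{-2t}$, and this bound decreases in $t\ge0$. Let
$t_3:=t_0+2/\sqrt\ell$. From $\frac12\ln(eg)<1$ and
$\frac12\ln\ell\le\sqrt\ell-1$ it follows that
$$
1+t_3\ \le\ \ell+4\sqrt\ell\ \le\ \ell\,e^{4/\sqrt\ell}.
$$
Hence $eg(1+t_3)e^{-2t_3}\le e^{-2\ell}=\epsilon^2$, which is the upper bound in
\eqref{exact}.

Conversely, suppose that $\mathcal E\le\epsilon$ for some $k,\alpha,\beta$. Then
\eqref{cheb} gives $t>\ell\ge1$. In particular $k\ge3$ and
$(k-1)b\ge\ell-\frac12$. By \eqref{lower},
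$$
e^{\ell-t}\le\frac{q^k}{\mathcal E}
\le\frac1{\sqrt{eg(\ell-\frac12)}}+\frac4\ell
\le\frac1{\sqrt{eg\ell}}\Big(1+\frac1{2\ell}+\frac{4\sqrt{2e}}{\sqrt\ell}\Big)
\le\frac{e^{10/\sqrt\ell}}{\sqrt{eg\ell}},
$$
where $(1-s)^{-1/2}\le1+s$ for $0\le s\le\frac12$ was used. Thus
$t\ge t_0-10/\sqrt\ell$, and the proof of Theorem~\ref{thm2} is complete.
\hfill$\square$

\subsection{Averaging all iterates}\label{sec.aver}

The polynomials $p_0,\dots,p_k$ form a basis of the polynomials of degree at
most $k$. Hence the Chebyshev iterate is always an affine combination of
$x^0,\dots,x^k$, which is the classical principle of semi-iteration \cite{gv}.
The issue here is whether this combination is an average, i.e.\ whether its
weights are nonnegative. For Polyak's parameters, \eqref{e2} shows that every
average has worst-case error at least $(1+k(1-q))q^k$. A larger momentum removes
this obstruction.

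Let $\kappa>1$, $k\ge2$, $q^2<\beta<1$, and $\alpha=2(1+\beta)/(\lm+\um)$. Put
$z:=S^2\in(0,1)$ with $S$ from \eqref{defS}. For $u=\alpha\lambda$, the variable
$\xi$ defined after \eqref{cheb} satisfies $\sigma=\sqrt{1-z}\,\xi$. When
$\sigma=\cos\theta$, the matrix
$$
M:=\begin{pmatrix}e^{\ii\theta}&\sqrt z\\ \sqrt z&e^{-\ii\theta}\end{pmatrix}
$$
has trace $2\sqrt{1-z}\,\xi$ and determinant $1-z$. Therefore
$\tr M^k=2(1-z)^{k/2}\,T_k(\xi)$.

On the other hand, $\tr M^k$ is the sum of
$M_{s_1s_2}M_{s_2s_3}\cdots M_{s_ks_1}$ over all words $s\in\{1,2\}^k$. Consider
a word with $l$ letters $2$, where $0<l<k$, and suppose that these letters form
$h$ runs when the word is read cyclically. Its contribution is
$z^he^{\ii(k-2l)\theta}$. There are
$\frac kh\binom{l-1}{h-1}\binom{k-l-1}{h-1}$ such words: mark one of the $h$
runs, choose its starting position, and then choose the lengths of the
successive runs of both letters. Thus
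$\tr M^k=\sum_{l=0}^kD_le^{\ii(k-2l)\theta}$ with $D_0=D_k=1$ and
\begin{equation}\label{dolph}
D_l=D_{k-l}=\sum_{h\ge1}\frac kh\binom{l-1}{h-1}\binom{k-l-1}{h-1}z^h
\qquad(0<l<k).
\end{equation}
In particular $D_1=kz$. Moreover,
\begin{equation}\label{mono}
D_l\ge D_{l-1}\qquad\hbox{for }2\le l\le k/2 .
\end{equation}
To see this, note that only terms with $h\le l-1$ occur in $D_{l-1}$. For these,
the product of binomial coefficients in \eqref{dolph} is
$\prod_{j=1}^{h-1}(l-j)(k-l-j)/j^2$. When $l$ is replaced by $l-1$, each
numerator stays positive and decreases by $k-2l+1>0$.

Put $D_{-1}:=0$ and $\gamma_{k-2l}:=D_l-D_{l-1}$ for $0\le l\le k/2$, and put
$\gamma_j:=0$ if $k-j$ is odd. Since
$U_j(\cos\theta)=\sum_{l=0}^je^{\ii(j-2l)\theta}$, one has
$\tr M^k=\sum_{j=0}^k\gamma_jU_j(\sigma)$. Define
$$
v_{k+1}:=0,\qquad v_j:=\gamma_j+\rho\,v_{j+1}\quad(j=k,\dots,0).
$$
Then $\sum_j\gamma_jU_j=\sum_jv_j(U_j-\rho U_{j-1})$, and \eqref{pk} gives
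\begin{equation}\label{weights}
\frac{T_k(\xi)}{\cosh(kb)}=\sum_{j=0}^kw_j\,p_j(\alpha\lambda),\qquad
w_j:=\frac{\rho^{-j}\,v_j}{2(1-z)^{k/2}\cosh(kb)} .
\end{equation}
Both sides of this identity are polynomials in $\lambda$, so it holds for all
$\lambda$. Setting $\lambda=0$ shows that $\sum_jw_j=1$. Finally,
$$
v_k=1,\qquad v_{k-1}=\rho,\qquad v_{k-2}=kz-1+\beta,
$$
and $\gamma_j\ge0$ for $j\le k-3$ by \eqref{mono}. Hence all weights are
nonnegative if, and only if, $kz\ge1-\beta$. No other weights give equality in
\eqref{cheb}, because the minimizer there is unique and the $p_j$ are linearly
independent.

For $\beta=q$ one has $\cosh^2a=\frac12(1+\cosh b)=\kappa/(\kappa-1)$, and so
$$
\sqrt\kappa\,z=\sqrt\kappa\,\frac{3\kappa+1}{(\kappa+1)^2}
\ge\frac{2\sqrt\kappa}{\kappa+1}\ge\frac2{\sqrt\kappa+1}=1-\beta .
$$
Together with $1/\cosh(kb)\le2e^{-2k/\sqrt\kappa}$ and $\ln8>2$, this proves the
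last result.

\begin{theorem}\label{thm3}
Let $\kappa>1$, $k\ge2$, $q^2<\beta<1$, and $\alpha=2(1+\beta)/(\lm+\um)$. There
are weights $w_0,\dots,w_k\ge0$ with sum $1$ such that the iterates of $(HBM)$
satisfy
$$
\Big\|\sum_{j=0}^kw_jx^j-x^*\Big\|_2\le\frac{\|x^0-x^*\|_2}{\cosh(kb)}
\qquad\hbox{for all $f$ and $x^0$}
$$
if, and only if,
$$
k\,\Big(1-\frac{(1+\beta)^2}{4\beta}\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\Big)
\ \ge\ 1-\beta .
$$
The weights are then given by \eqref{weights}. For $\beta=q$ the condition holds
for all $k\ge\sqrt\kappa$. With this choice and any $\epsilon\in(0,\frac14]$,
the average has error at most $\epsilon\|x^0-x^*\|_2$ after
$k=\lceil\frac12\sqrt\kappa\,\ln\frac2\epsilon\rceil$ steps.
\end{theorem}

By \eqref{cheb}, the factor $1/\cosh(kb)$ cannot be lowered by any prescribed
step lengths, momenta, and weights, even if they vary from step to step. The
weights depend only on $\kappa$, $\beta$, and $k$, so the average can be
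accumulated in one additional vector.

\subsection{A note on the dependence on $\epsilon$}

For fixed parameters the bounds \eqref{up1} and \eqref{up2} decrease in $k$. The
accuracy reached in Theorem~\ref{thm1} is therefore retained in all later steps.

However, no single pair $\alpha,\beta$ achieves the order $\sqrt k\,q^k$ for all
$k$ when $\kappa\ge25$. For $\beta\le q^2$, Sections~\ref{sec.red} and
\ref{sec.small} prove \eqref{goal} for all $k\ge2$. For $\beta>q^2$,
Sections~\ref{sec.red} and \ref{sec.large} give either \eqref{goal} or
$\mathcal E\ge\rho^k$, and the latter implies \eqref{goal} for large $k$. Thus
\eqref{goal} holds for all large $k$ whenever the parameters are independent of
$k$. Adapting them to the target accuracy is necessary for the improvement in
Theorem~\ref{thm1}.

\section{Conclusion}

For $\kappa\ge25$, the smallest worst-case error that $(HBM)$ can achieve with
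constant parameters is asymptotically $\sqrt{ek\bar c}\,q^k$ for the mean of the
last two iterates and $\sqrt{ekc}\,q^k$ for the last iterate. This replaces the
bound of \cite{hj} by an iteration count whose leading, logarithmic, and constant
terms are all exact. The remaining gap to the Chebyshev method, about
$\frac14\sqrt\kappa\,\ln\ln\frac1\epsilon$ steps, is closed by averaging all
iterates.

\subsection*{Appendix}

{\em Proof of \eqref{e1}.} Let $d_j:=y_{j-1}-y_j$. By \eqref{rec},
$0\le d_1\le u$ and $d_{j+1}=\beta d_j+uy_j$. Suppose that $j\le k$ and
$0\le d_l\le lu$ for all $l\le j$. Then, as $k\ge2$,
$$
1\ge y_j\ge1-\frac{j(j+1)}2\,u\ge1-\frac{k+1}{2k}\ge\frac14,
$$
and hence $0\le d_{j+1}\le(j+1)u$. The claim follows by induction.

\medskip\noindent
{\em Proof of \eqref{e2}.} The argument covers all $k\ge0$. Let
$\zeta_j:=r^j(1+j(1-r))$ for $j\ge-1$. This sequence is positive and
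non-increasing, with $\zeta_{-1}=\zeta_0=1$ and
$\zeta_{j+1}=2r\zeta_j-r^2\zeta_{j-1}$. With $p_{-1}:=1$, the differences
$d_j:=p_j(u)-\zeta_j$ satisfy $d_{-1}=d_0=0$ and
$d_{j+1}=(1+\beta-u)d_j-\beta d_{j-1}+s_j$ for $j\ge0$, where
$$
s_j=(r^2-\beta)(\zeta_{j-1}-\zeta_j)+\big((1-r)^2-u\big)\zeta_j\ \ge\ 0 .
$$
Since $u\le(1-\sqrt\beta)^2$, the characteristic roots $r_1,r_2$ of \eqref{rec}
are real and nonnegative. From
$$
d_{j+1}-r_1d_j=r_2(d_j-r_1d_{j-1})+s_j
$$
it follows inductively that $d_{j+1}\ge r_1d_j\ge0$. Thus $p_k(u)\ge\zeta_k$ and
$\bar p_k(u)\ge\frac12(\zeta_{k-1}+\zeta_k)\ge\zeta_k$.

\medskip\noindent
{\em Proof of \eqref{e3}.} Let $v:=u-2-2\beta\ge0$ and $Y_j:=(-1)^jy_j$. Then
$Y_0=1$ and $Y_1-\beta Y_0=\nu u-1-\beta\ge v/2$, and \eqref{rec} reads
$$
Y_{j+1}-\beta Y_j=(Y_j-\beta Y_{j-1})+vY_j\qquad(j\ge1).
$$
By induction, $Y_j\ge0$ and $Y_{j+1}\ge\beta Y_j+v/2$ for all $j\ge0$. The number
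$\mu:=\min\{1,v/(2(1-\beta))\}$ satisfies $Y_0\ge\mu$ and
$\beta\mu+v/2\ge\mu$. Hence $Y_j\ge\mu$ for all $j$.

\end{document}
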